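# The Price of a Common Support in Sparse Approximation With Multiple Measurement Vectors

Claude

*Autonomous unpublished manuscript*

***Abstract*—Methods for multiple measurement vectors (MMV) assume that all the vectors can be represented on one small set of dictionary columns. We ask when this follows from the sparsity of individual vectors, and at what cost. For every real dictionary with $n$ columns and every zero-mean Gaussian signal, some fixed set of at most $31r^2\log(\mathrm en/r)$ columns has mean squared error no larger than that of the best $r$ columns chosen separately for each realization. If the columns have unit norm and any $3r$ of them have smallest singular value at least $\sigma$, one factor $r$ can be replaced by $\sigma^{-2}$. The smaller of these two bounds is optimal up to a constant, even if the error may grow by a fixed factor, when $r$ is large, $\sigma$ is below a constant, and $\log(n/r)\ge r^\eta$ for a fixed $\eta>0$. Over dictionaries of size polynomial in $r$, the exponent 2 still cannot be lowered. We also prove a quadratic bound for the worst-case error over an ellipsoid, with a constant loss in error. Finally, we reduce the inexact MMV problem to single-vector problems, with a nearly quadratic increase in sparsity and a small additive loss in error.**

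## I. Introduction

Sparse approximation seeks a few columns of a large dictionary whose span nearly contains a given signal. In neuromagnetic imaging, array processing and spectral analysis the signal is observed many times, and one would like to select the columns once for all observations. Cotter, Rao, Engan and Kreutz-Delgado [1] studied this as the multiple measurement vector (MMV) problem. Their model makes two assumptions: each vector has a sparse representation, and all the representations use the same columns. The second assumption is what separates the MMV problem from a list of single-vector problems. They also remarked that one cannot return to a single-vector problem by combining the data coherently.

Later work has mostly taken the common support as given and studied uniqueness and recovery [2]–[4]. Less is known about how the two assumptions are related. For exactly sparse data, Mishali and Eldar [5] showed that a random combination of the vectors almost surely uses the whole common support, so coherent combining does work; see also [6]. That argument relies on exact zeros. For inexact data, the greedy approximation bounds of [7] depend on the number of vectors.

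Bounds free of this number are available for an orthonormal basis. There the error of adaptive selection for a Gaussian vector can be bounded below using the coordinate variances alone [8], [9], and a common support can be read from those variances, as in [10, Sec. 4]. For redundant dictionaries, counting arguments such as those in [11]–[13] compare $r$ adaptively chosen columns with a linear subspace of dimension about $r\log(n/r)$. This subspace need not be spanned by few columns, so it does not solve the MMV problem. We know of no earlier result that determines the size of a common support for inexact data and a general dictionary.

In this paper we show that, for zero-mean Gaussian data, the first assumption of [1] implies the second on every real dictionary, with no increase in mean squared error. The sparsity is multiplied by at most a constant times

$$\min\{r,\sigma^{-2}\}\,\log(\mathrm en/r),$$

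where $\sigma$ is the smallest singular value of any $3r$ normalized columns. This factor does not involve the number of vectors, their dimension or their covariance. We then construct dictionaries for which it is necessary, provided $n$ is sufficiently large and $\sigma$ is below a constant. They are overcomplete and satisfy the linear independence hypothesis of the uniqueness lemma in [1].

There are three reasons to study this question. First, it tells us when the MMV model is justified for snapshots of a Gaussian process. Second, it measures what is lost by coherent combining when the data are inexact. Third, it quantifies the advantage of nonlinear approximation over linear approximation from the *same* dictionary.

Section II defines the errors to be compared, and Section III states the main results. Section IV proves the upper bounds and analyzes a method based on coherent combining. Section V constructs the dictionaries for the lower bound. Section VI lists what remains open.

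## II. Problem Formulation

*Model:* The dictionary $A\in\mathbb R^{m\times n}$ has unit-norm columns $a_1,\dots,a_n$, called atoms. The data matrix $B\in\mathbb R^{m\times L}$ is arbitrary, so it may contain noise and modeling error. For a set $T$ of atoms, $P_T$ is the orthogonal projector onto their span and $P_T^\perp=I-P_T$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, logarithms are natural, and $g$ is a standard Gaussian vector of the appropriate dimension.

*Measures of Error:* Let $d_r(b)=\min_{|S|\le r}\|P_S^\perp b\|$ be the error of exhaustive search on one vector.

1) When the support may depend on the vector, the average and worst-case errors are
$$\varepsilon_r(B)=\big(\mathbb E\,d_r(Bg)^2\big)^{1/2},\qquad w_r(B)=\max_{\|z\|=1}d_r(Bz).\tag{1}$$

2) When the support is common, the error is that of the best MMV solution with at most $s$ nonzero rows:
$$\gamma_s(B)=\min_{|T|\le s}\|P_T^\perp B\|_F.\tag{2}$$

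Since $\mathbb E\|P_T^\perp Bg\|^2=\|P_T^\perp B\|_F^2$, we always have $\varepsilon_s(B)\le\gamma_s(B)$. We ask how large $s$ must be to ensure that $\gamma_s(B)\le\varepsilon_r(B)$.

*Interpretation:* If $B$ holds the measurements, then $Bg$ is a random coherent combination of them. If instead $BB^T$ is the covariance of a zero-mean Gaussian signal, then $Bg$ is a snapshot of that signal. Some mixing is essential. For $A=B=I$, every column of $B$ is 1-sparse, but there is no small common support.

*Dictionary Parameters:* For an integer $1\le r\le n$, put

$$\sigma=\min\{\|Ax\|:\|x\|=1,\ x\text{ has at most }3r\text{ nonzero entries}\}$$

and

$$\kappa=\min\{r,\sigma^{-2}\},\qquad N=\binom nr,\qquad H=r\log(\mathrm en/r).$$

We allow $\sigma=0$, in which case $\kappa=r$. The inequality $r!\ge \mathrm e(r/\mathrm e)^r$ gives $\log(\mathrm eN)\le H$.

## III. Individual and Common Sparsity

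The first result needs no hypothesis on the dictionary or the data.

*Theorem 1:* For all $A$, $B$ and $r$,

$$\gamma_s(B)\le\varepsilon_r(B)\qquad\text{whenever}\qquad s\ge31\,\kappa\,r\log(\mathrm en/r).\tag{3}$$

Consider zero-mean Gaussian snapshots with a common covariance and any dependence over time. Theorem 1 provides one support, determined by the covariance and the dictionary, that serves every snapshot as well in mean square as exhaustive search for its own $r$ atoms.

There is also a version without randomness.

*Theorem 2:* For all $A$, $B$ and $r$, some set $T$ of at most $16r^2\log(\mathrm en/r)$ atoms satisfies $\|P_T^\perp B\|\le\sqrt6\,w_r(B)$.

The choice of a support carries only about $H$ nats of information, which might suggest that $O(H)$ atoms always suffice. The next theorem shows that the additional factor in (3) is needed.

*Theorem 3:* There is an absolute constant $C>1$ with the following property. Let $v\ge1$ be an integer, let $0<\delta\le1/2$ and $1\le q\le r$, and suppose that

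$$\log(n/r)\ge C\,q^{1/v}\log(q/\delta).\tag{4}$$

Then, for some $m<n$, there is an $m\times n$ dictionary in which any $m$ columns are linearly independent and $\sigma^{-2}\le Cq/\delta^2$. There is also a matrix $B$ with orthonormal columns such that:

1) $d_r(b)\le\delta\|b\|$ for every $b$ in the range of $B$;

2) $\gamma_s(B)\ge\|B\|_F/9$ whenever
$$s\le C^{-v}\,\frac{q\,r\log(n/r)}{\log(1/\delta)}.\tag{5}$$

For this example $\varepsilon_r(B)\le\delta\|B\|_F$ and $w_r(B)\le\delta$. A common support of the size in (5) is therefore worse by a factor of at least $1/(9\delta)$, both on average and in the worst case. Fix $\delta<1/9$. Three consequences follow.

- Take $q=r$ and $v$ fixed. Under (4), the order $r^2\log(n/r)$ in Theorems 1 and 2 is optimal. With $v=\lceil2/\eta\rceil$, condition (4) holds for large $r$ whenever $\log(n/r)\ge r^\eta$.
- Take $q=\delta^2\kappa_0/C$, where $C/\delta^2\le\kappa_0\le r$, and $v$ fixed. Under (4), the order $\kappa_0r\log(n/r)$ is optimal among dictionaries with $\sigma^{-2}\le\kappa_0$.
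- Take $q=r\ge2$ and $v=\lceil\eta\log r/\log C\rceil$. Then $r^{1/v}\le C^{1/\eta}$, so (4) holds for $n\ge r^a$ with $a=a(\eta,\delta)$. The right side of (5) is at least $r^{2-\eta}$. Thus no exponent below 2 works for all dictionaries of polynomial size.

## IV. Support Selection Methods

We first find a support whose error is within a constant of the target, and then remove the constant by unbiased sampling. The sampling is Maurey's empirical method [14]. The use of a rough approximation followed by sampling of its residual is familiar from column subset selection [15].

### A. Background

*Lemma 1:* For any event $\mathcal E$ and any $t\ge0$,

$$\big\|\mathbb E[gg^T1_{\mathcal E}]\big\|\le t\Pr(\mathcal E)+2\mathrm e^{-t/2}.$$

*Proof:* Let $\xi=\langle u,g\rangle$ for a unit vector $u$. Then $\xi^21_{\mathcal E}\le t1_{\mathcal E}+(\xi^2-t)_+$. Integrating $\Pr(\xi^2>x)\le\mathrm e^{-x/2}$ over $x\ge t$ bounds the mean of the last term. □

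*Lemma 2:* If $B$ has $d$ columns, then $\gamma_{dr}(B)\le\varepsilon_r(B)$ for every positive integer $r$.

*Proof:* Let $u_1,\dots,u_d$ be a uniformly random orthonormal basis. Since $d_r$ is homogeneous, $\mathbb E\sum_id_r(Bu_i)^2=\varepsilon_r(B)^2$. Choose a basis for which the sum is at most its mean, and take the union of the best supports of the $Bu_i$. □

### B. Selection With a Loss in Error

*Lemma 3:* If $\varepsilon_r(B)=0$, then $\gamma_r(B)=0$. In general, for every $\Lambda\ge1$,

$$\gamma_s(B)^2\le10\Lambda\,\varepsilon_r(B)^2\qquad\text{whenever}\qquad s\ge r+\frac{6r\log(2N)}{\log(1+\Lambda)}.$$

*Proof:* Write $\varepsilon=\varepsilon_r(B)$ and $\tau=\log(2N)$. We have $d_r(Bg)^2\le2\varepsilon^2$ with probability at least $1/2$. Hence some set $S$ of $r$ atoms satisfies

$$\Pr\big(\|P_S^\perp Bg\|^2\le2\varepsilon^2\big)\ge\mathrm e^{-\tau}.\tag{6}$$

If $\varepsilon=0$, this forces $P_S^\perp B=0$. Otherwise let $u_i$ be the eigenvalues of $\tau B^TP_S^\perp B/(2\varepsilon^2)$. By (6),

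$$\prod_i(1+u_i)^{-1/2}=\mathbb E\exp\Big(-\frac{\tau\|P_S^\perp Bg\|^2}{4\varepsilon^2}\Big)\ge\mathrm e^{-3\tau/2}.$$

Thus $\sum_i\log(1+u_i)\le3\tau$.

Let $\Pi$ project onto the eigenvectors with $u_i>\Lambda$. Its rank $d$ is at most $3\tau/\log(1+\Lambda)$. For $0\le u\le\Lambda$, concavity gives $u\le\Lambda\log(1+u)/\log2$. Therefore

$$\|P_S^\perp B(I-\Pi)\|_F^2\le\frac{2\varepsilon^2}{\tau}\cdot\frac{3\tau\Lambda}{\log2}\le9\Lambda\varepsilon^2.$$

It remains to approximate $B\Pi$. The reflected vector $g'=g-2\Pi g$ is standard Gaussian, and $B\Pi g=(Bg-Bg')/2$. It follows that

$$d_{2r}(B\Pi g)\le\tfrac12\big(d_r(Bg)+d_r(Bg')\big),$$

so $\varepsilon_{2r}(B\Pi)\le\varepsilon$. Lemma 2, applied on the range of $\Pi$, gives a set $T$ of at most $2rd$ atoms with $\|P_T^\perp B\Pi\|_F\le\varepsilon$. The set $S\cup T$ has the required size and error. □

Under (4), with $q=r$, $v$ fixed and $\delta=1/(10\sqrt{10\Lambda})$, Theorem 3 shows that this tradeoff between size and error also has the optimal order.

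### C. Selection by Sampling

Let $S(g)$ be the lexicographically first best set of $r$ atoms for $Bg$, and put $f(g)=P_{S(g)}Bg$. Note that $S(-g)=S(g)$. Define the linear part of $f$ and the size of its nonlinear part by

$$M=\mathbb E[f(g)g^T],\qquad\nu^2=\mathbb E\|f(g)-Mg\|^2.$$

The function $f(g)-Mg$ is orthogonal to every linear function of $g$. Hence, for every $m\times L$ matrix $M'$,

$$\mathbb E\|f(g)-M'g\|^2=\nu^2+\|M-M'\|_F^2.\tag{7}$$

In particular, $\varepsilon_r(B)^2=\nu^2+\|B-M\|_F^2$. So $M$ improves on adaptive selection by exactly $\nu^2$, although it may use every atom. We spend this margin on making $M$ sparse.

*Lemma 4:* Suppose that $M=M_0+\sum_iZ_i$, a finite sum, and that positive weights $\omega_i$ satisfy

$$\sum_i\omega_i\le\omega,\qquad\sum_i\|Z_i\|_F^2/\omega_i\le\alpha\nu^2$$

for some $\alpha,\omega>0$. Then $\|B-\widehat M\|_F\le\varepsilon_r(B)$ for some $\widehat M$ equal to $M_0$ plus a linear combination of at most $\lceil\alpha\omega\rceil$ of the $Z_i$.

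*Proof:* The case of an empty sum follows from (7). Otherwise draw $t=\lceil\alpha\omega\rceil$ independent indices $i_1,\dots,i_t$, with probabilities $\pi_i$ proportional to $\omega_i$. Set

$$\widehat M=M_0+\frac1t\sum_{j=1}^t\frac{Z_{i_j}}{\pi_{i_j}}.$$

Then $\mathbb E\widehat M=M$ and $\mathbb E\|\widehat M-M\|_F^2\le t^{-1}\sum_i\|Z_i\|_F^2/\pi_i\le\nu^2$. Consequently

$$\mathbb E\|B-\widehat M\|_F^2\le\|B-M\|_F^2+\nu^2=\varepsilon_r(B)^2,$$

and some outcome has the stated property. □

In both applications below, terms of weight zero vanish and are omitted.

### D. Arbitrary Dictionaries

*Proof of Theorem 1 for $\kappa=r$:* The vector $f(g)$ uses $r$ atoms, so $\varepsilon_r(M)\le\nu$. Apply Lemma 3 to $M$ with $\Lambda=1$. We obtain a set $T_0$ and a matrix $M_0=P_{T_0}M$ such that

$$|T_0|\le r+\frac{6r\log(2N)}{\log2},\qquad\|M-M_0\|_F^2\le10\nu^2.$$

For each set $S$ of $r$ atoms, define

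$$Y_S=\mathbb E[gg^T1_{\{S(g)=S\}}],\qquad Z_S=(P_SB-M_0)Y_S,\qquad\omega_S=\|Y_S\|.$$

Since $\sum_SY_S=I$, we have $M=M_0+\sum_SZ_S$. Lemma 1 with $t=2\log N$ gives $\sum_S\omega_S\le2\log(\mathrm eN)$. From $Y_S^2\preceq\omega_SY_S$ and (7),

$$\sum_S\frac{\|Z_S\|_F^2}{\omega_S}\le\sum_S\operatorname{tr}\big[(P_SB-M_0)Y_S(P_SB-M_0)^T\big]=\mathbb E\|f(g)-M_0g\|^2\le11\nu^2.$$

The columns of $Z_S$ lie in the span of $S\cup T_0$. By Lemma 4, error at most $\varepsilon_r(B)$ is attained with at most

$$r+\frac{6r\log(2N)}{\log2}+r\lceil22\log(\mathrm eN)\rceil\le31r\log(\mathrm eN)\le31rH$$

atoms. □

### E. Well-Conditioned Dictionaries

When $\sigma>0$, we can sample single atoms instead of whole supports. This requires control of the nonlinear part of the coefficient vector. That part need not be sparse, but it can be measured by a test involving only three sparse vectors. Gaussian linearity tests of this kind are used in [16].

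For independent standard Gaussian vectors $g,g'$, write

$$\Delta\psi=\psi(g)+\psi(g')-\sqrt2\,\psi\big((g+g')/\sqrt2\big).$$

*Lemma 5:* Let $\psi$ be an odd, square-integrable, vector-valued function with $\mathbb E[\psi(g)g^T]=0$. Then

$$2\,\mathbb E\|\psi(g)\|^2\le\mathbb E\|\Delta\psi\|^2\le4\,\mathbb E\|\psi(g)\|^2.$$

*Proof:* See Appendix A.

*Proof of Theorem 1 for $\kappa=\sigma^{-2}$:* Write $f(g)=Ax(g)$ with $x(g)$ supported on $S(g)$. The function $x$ is odd, and $\|x(g)\|\le\|Bg\|/\sigma$. Put

$$X=\mathbb E[x(g)g^T],\qquad z(g)=x(g)-Xg.$$

Then $AX=M$ and $Az(g)=f(g)-Mg$. The vector $\Delta z=\Delta x$ has at most $3r$ nonzero entries. Applying Lemma 5 to $z$ and to $Az$ gives

$$2\sigma^2\,\mathbb E\|z\|^2\le\sigma^2\,\mathbb E\|\Delta z\|^2\le\mathbb E\|\Delta(Az)\|^2\le4\nu^2.\tag{8}$$

Let $\omega_i=\|\mathbb E[gg^T1_{\{i\in S(g)\}}]\|$. Lemma 1 with $t=2\log(n/r)$ gives $\sum_i\omega_i\le2H$. Thus the set $T_0=\{i:\omega_i>1/2\}$ has at most $4H$ elements.

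Let $X[i]$ be the $i$th row of $X$. By the Cauchy–Schwarz inequality,

$$\|X[i]\|^2\le\omega_i\,\mathbb Ex_i^2=\omega_i\big(\|X[i]\|^2+\mathbb Ez_i^2\big).$$

For $i\notin T_0$, this implies $\|X[i]\|^2\le2\omega_i\mathbb Ez_i^2$.

Take $M_0=\sum_{i\in T_0}a_iX[i]$, and $Z_i=a_iX[i]$ for $i\notin T_0$. By (8), Lemma 4 applies with $\alpha=4\sigma^{-2}$ and $\omega=2H$. Since $\sigma\le1\le H$, the number of atoms used is at most

$$4H+\lceil8\sigma^{-2}H\rceil\le13\sigma^{-2}H.$$

This completes the proof of Theorem 1. □

### F. Worst-Case Error

*Proof of Theorem 2:* Let $w=w_r(B)$. Lemma 3 covers $w=0$, so assume $w>0$. Suppose that $d$ singular values of $B$ exceed $2w$. Let $\mathcal U$ be their left singular space, and let $\Pi$ project onto their right singular space.

Every $b\in\mathcal U$ satisfies $d_r(b)\le\|b\|/2$. For a standard Gaussian $b$ in $\mathcal U$ and $|S|=r$, we have $\mathbb E\exp(\|P_Sb\|^2/4)\le2^{r/2}$. Hence

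$$\tfrac34d\le\mathbb E\max_{|S|=r}\|P_Sb\|^2\le4\log(2^{r/2}N)\le6H,$$

so $d\le8H$.

Start with $T$ equal to the union of the best supports of $Bz$, as $z$ runs over an orthonormal basis of the range of $\Pi$. Then $\|P_T^\perp B\Pi\|_F^2\le dw^2$. While some unit vector $z$ in that range has $\|P_T^\perp Bz\|^2>2w^2$, add the best support of $Bz$ to $T$.

Each addition lowers $\|P_T^\perp B\Pi\|_F^2$ by more than $w^2$, so there are at most $d$ additions. At the end $|T|\le2dr\le16rH$, and

$$\|P_T^\perp B\|^2\le\|P_T^\perp B\Pi\|^2+\|B(I-\Pi)\|^2\le6w^2.\qquad\square$$

### G. Pooling of Single-Vector Solutions

The preceding proofs use exhaustive search. The following method can use any single-vector algorithm, including those extended in [1]. Form random combinations of the data as in [5], run the algorithm on each, and pool the selected atoms.

*Theorem 4:* Let $S(g)$ now be any measurable rule selecting $r$ atoms, and put $\varepsilon^2=\mathbb E\|P_{S(g)}^\perp Bg\|^2$. Let $T_j=S(g_1)\cup\dots\cup S(g_j)$ for independent standard Gaussian vectors $g_i$. If $0<\theta<1$ and $j\ge2\log(4N/\theta)\log(2/\theta)$, then

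$$\mathbb E\|P_{T_j}^\perp B\|_F^2\le\varepsilon^2+\theta\|B\|_F^2.$$

*Proof:* Fix $T$ and put $G_S=B^T(P_{T\cup S}-P_T)B\succeq0$. Define $Y_S$ as in Section IV-D, and let $t=2\log(4N/\theta)$. Since $\|P_{T\cup S}^\perp Bg\|\le\|P_S^\perp Bg\|$, Lemma 1 gives

$$\|P_T^\perp B\|_F^2-\varepsilon^2\le\sum_S\operatorname{tr}(G_SY_S)\le t\,\mathbb E\operatorname{tr}G_{S(g)}+\tfrac\theta2\|B\|_F^2.$$

Adding $S$ to $T$ lowers the squared error by $\operatorname{tr}G_S$. The quantities

$$u_j=\mathbb E\|P_{T_j}^\perp B\|_F^2-\varepsilon^2-\tfrac\theta2\|B\|_F^2$$

therefore satisfy $u_{j+1}\le(1-1/t)u_j$ and $u_0\le\|B\|_F^2$. The claim follows. □

For fixed $\theta$, this method makes $O(H)$ calls and returns $O(rH)$ atoms, however many measurement vectors there are.

## V. Dictionaries That Attain the Bounds

### A. Background

We store a quantized signal at the leaves of a tree and hash it toward the root, as in [17], once for every sequence of hash functions. Each node has one atom for each possible state. Linear checks compare neighboring states, an encoding familiar from hardness reductions [18].

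One signal needs one atom per node. A common support must instead carry many independent combinations of signals. We will show that much of this rank survives hashing, so a typical root needs many atoms.

We use Kashin's theorem [19] in the following form; see also [20]. There is an absolute constant $\beta\ge2$ such that, for every $L$, some $U\in\mathbb R^{L\times2L}$ with orthonormal rows has this property:

$$\text{every unit vector of }\mathbb R^L\text{ equals }Uc/\sqrt{2L}\text{ for some }c\in[-\beta,\beta]^{2L}.\tag{9}$$

We also need the standard random construction of expanding hash functions.

*Lemma 6:* Let $k\ge1$ be an integer, $D=8k$, and $\Sigma$ a set of size $Q\ge1024K^2$. There are maps $\phi_1,\dots,\phi_D:\Sigma^k\to\Sigma$ such that

$$\sum_{y=1}^D|\phi_y(\mathcal R)|\ge\tfrac34D|\mathcal R|\qquad\text{for all }\mathcal R\subseteq\Sigma^k\text{ with }|\mathcal R|\le K.\tag{10}$$

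*Proof:* Choose the maps independently and uniformly. For a set of size $t\le K$, reveal its $Dt$ hash values in turn. Each repeats an earlier value of the same map with conditional probability at most $K/Q$.

Failure of (10) requires more than $2kt$ repetitions, which has probability at most $2^{8kt}(K/Q)^{2kt}$. There are at most $Q^{kt}$ sets of size $t$. The total failure probability is at most $\sum_{t\ge1}(256K^2/Q)^{kt}<1$. □

### B. Dictionary Construction

Fix $0<\delta_0\le1/2$, integers $k\ge1$ and $v\ge0$, and an even integer $\ell\ge2$. The remaining notation is collected in Table I.

TABLE I
Notation for the Construction

| Symbol | Definition |
|---|---|
| $\Gamma$ | a set of $R=\lceil\beta/\delta_0\rceil$ points in $[-\beta,\beta]$ that comes within $\delta_0$ of every point of that interval |
| $\Sigma$ | the alphabet $\Gamma^\ell$, of size $Q=R^\ell$ |
| $\mu$ | $k^v$, the number of leaves |
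| $D$ | $8k$, the number of hash functions |
| $p$ | $\mu(1+8+\dots+8^v)\le2\cdot8^v\mu$, the number of nodes |
| $L$ | $\mu k\ell/2$, the signal dimension |
| $K$ | $\mu L/(16\beta^2)$, the support size to be ruled out |

Assume that $Q\ge\mu^{12}$. Since $R\ge4$, we have $\ell^2\le2^\ell\le\sqrt Q$. For $v\ge1$ it follows that

$$Q\ge\mu^6\ell^2\ge4\mu^2L^2\ge1024K^2,$$

so Lemma 6 applies. No hash functions are needed for $v=0$.

*Nodes and Edges:* Write $[k]=\{1,\dots,k\}$. A node at level $j\in\{0,\dots,v\}$ is a pair of words $(\mathbf y,\mathbf u)\in[D]^j\times[k]^{v-j}$. The nodes at level 0 are the leaves.

For $1\le j\le v$, an edge of level $j$ joins the lower node $(\mathbf y,\mathbf ui)$ to the upper node $(\mathbf yy,\mathbf u)$. Here $\mathbf y\in[D]^{j-1}$, $y\in[D]$, $\mathbf u\in[k]^{v-j}$ and $i\in[k]$. Each node meets at most $D+k=9k$ edges.

*Columns and Rows:* The matrix $A_0$ has one column for each node and each state $c=(c_1,\dots,c_k)\in\Sigma^k$. Thus it has $pQ^k$ columns. Its rows are of three kinds.

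1) *Signal rows.* Split the matrix $U$ of (9) into $\mu$ blocks $U_{\mathbf u}$ of $k\ell$ columns each. In these $L$ rows, the column for leaf $\mathbf u$ and state $c\in\Gamma^{k\ell}$ equals $U_{\mathbf u}c/\sqrt{2L}$. This vector has norm at most $\beta/\sqrt\mu$. Columns at other nodes are zero in these rows.

2) *Check rows.* There is one row for each edge, labeled as above, and each $z\in\Sigma$. Its entry is $k^{-1/2}$ at the lower node's states with $\phi_y(c)=z$, and $-k^{-1/2}$ at the upper node's states with $c_i=z$. Its other entries are zero.

3) *Identity rows.* These form $\delta_0/\sqrt p$ times the identity matrix.

Let $B_0$ equal $I_L$ in the signal rows and zero elsewhere. We postpone normalizing the columns of $A_0$, since normalization does not change their spans.

### C. A Stable Measure of Rank

The checks need only hold approximately, so ordinary rank is not an adequate measure. For a matrix $X$ with rows $x_i\in\mathbb R^L$ and for $\lambda>0$, define

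$$\rho_\lambda(X)=\min_V\Big\{\dim V+\lambda\sum_i\operatorname{dist}(x_i,V)\Big\},$$

where $V$ ranges over subspaces of $\mathbb R^L$. Write $\|X\|_{2,1}=\sum_i\|x_i\|$, the diversity measure $J^{(1)}$ of [1]. The definition and the triangle inequality give three properties.

a) $\rho_\lambda(X)$ is at most the number of nonzero rows of $X$.

b) $\rho_\lambda(X+E)\le\rho_\lambda(X)+\lambda\|E\|_{2,1}$.

c) If the rows of $Z$ are sums of rows of $X$, and each row of $X$ is used at most $k$ times in all, then $\rho_\lambda(Z)\le\rho_{k\lambda}(X)$.

The next lemma is the main step.

*Lemma 7:* Let the maps $\phi_y$ satisfy (10). Let the rows of $X$ be indexed by pairs $(\mathbf u,c)$ with $c\in\Sigma^k$, and suppose that at most $K$ rows are nonzero. Let $\Phi_yX$ have rows

$$(\Phi_yX)_{\mathbf u,z}=\sum_{c:\,\phi_y(c)=z}x_{\mathbf u,c}.$$

Then

$$\frac1D\sum_{y=1}^D\rho_\lambda(\Phi_yX)\ge\frac14\rho_\lambda(X).$$

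*Proof:* See Appendix B.

### D. Individual and Common Errors

*Lemma 8:* The dictionary $A_0$ has the following properties.

1) Every $b$ in the range of $B_0$ satisfies $d_p(b)\le\sqrt2\,\delta_0\|b\|$.

2) After its columns are normalized, its smallest singular value is at least $\delta_0/\sqrt{(\beta^2+10)p}$.

3) $\gamma_K(B_0)^2>L/4$.

*Proof:* For part 1, take $b$ of unit norm. Represent its signal part by (9), and round the coefficients to $\Gamma$. This assigns a state to every leaf. Proceed upward, giving each node the $k$ hash values of its lower neighbors.

Add the $p$ columns corresponding to these states. All check rows cancel. The error is at most $\delta_0$ in the signal rows and equals $\delta_0$ in the identity rows.

Part 2 follows from the identity rows, because every column has squared norm at most $\beta^2+10$.

For part 3, suppose that $X$ has at most $K$ nonzero rows and

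$$\|A_0X-B_0\|_F^2\le L/4.\tag{11}$$

For $\mathbf y\in[D]^j$, let $X_{\mathbf y}$ consist of the rows at the nodes $(\mathbf y,\cdot)$. Put

$$\lambda_j=\frac{\beta k^j}{\sqrt\mu},\qquad\bar\rho_j=D^{-j}\sum_{\mathbf y\in[D]^j}\rho_{\lambda_j}(X_{\mathbf y}).$$

*The leaves.* Let $F$ be the signal part of the leaf columns. Its columns have norm at most $\lambda_0$. By (11), $FX_\emptyset=I+E$ with $\|E\|_F\le\sqrt L/2$. For any subspace $V$, with $P$ the projector onto $V^\perp$,

$$\frac L2-\dim V\le\operatorname{tr}(FX_\emptyset P)\le\lambda_0\sum_{x\text{ row of }X_\emptyset}\operatorname{dist}(x,V).$$

Therefore

$$\bar\rho_0\ge L/2.\tag{12}$$

*One level.* Let $Z_{\mathbf yy}$ have one row for each $(\mathbf ui,z)$. That row is the sum of the rows of $X$ at node $(\mathbf yy,\mathbf u)$ whose states have $c_i=z$. Property c gives

$$\rho_{\lambda_{j-1}}(Z_{\mathbf yy})\le\rho_{\lambda_j}(X_{\mathbf yy}).$$

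Stack the matrices $\Phi_yX_{\mathbf y}-Z_{\mathbf yy}$, over all $\mathbf yy\in[D]^j$, to form $E_j$. The level-$j$ check rows of $A_0X$ are $E_j/\sqrt k$. Thus (11) gives $\|E_j\|_F\le\sqrt{kL}/2$.

Each atom meets at most $8k$ of these rows, so $E_j$ has at most $8kK$ nonzero rows. Hence $\|E_j\|_{2,1}\le k\sqrt{2KL}$. Lemma 7 and property b now give

$$\tfrac14\bar\rho_{j-1}\le\bar\rho_j+\lambda_{j-1}D^{-j}\|E_j\|_{2,1}\le\bar\rho_j+8^{-j}\beta\sqrt{2KL/\mu}.\tag{13}$$

*The roots.* Property a gives $\bar\rho_v\le K/D^v=K/(8^v\mu)$. Iterating (13),

$$\bar\rho_0\le\frac K\mu+\beta\sqrt{\frac{2KL}\mu}\sum_{j=1}^v2^{-j}\le\Big(\frac1{64}+\frac{\sqrt2}4\Big)L<\frac L2.$$

This contradicts (12). □

### E. Parameter Selection

*Proof of Theorem 3:* Write $h=\log(n/r)$ and take $\delta_0=\delta/5$. Then $\log R$ is at most an absolute constant times $\log(1/\delta)$. Throughout, $C$ is taken sufficiently large.

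*Choice of a block.* If $q\ge2\cdot8^v$, use depth $v$ and $k=\lfloor(q/2)^{1/v}/8\rfloor$. Otherwise use depth zero and $k=1$. In either case,

$$k\le q^{1/v},\qquad\frac q{2\cdot16^v}\le\mu\le p\le q.$$

Let $\ell$ be the largest even integer with $R^{k\ell}\le n/r$. Condition (4) gives $h\ge4k\log R$. Hence $\ell\ge2$ and

$$h/2\le k\ell\log R\le h.$$

Using (4) again, $\log Q\ge h/(2k)\ge12\log\mu$, so Lemma 8 applies. Also $L\ge\mu h/(4\log R)$.

*Direct sum.* Take $J=\lfloor r/q\rfloor$ copies of $(A_0,B_0)$ on disjoint coordinates. They have $JpQ^k\le n$ atoms. Normalize these atoms, and add unit vectors on new coordinates until there are $n$. Call the resulting matrices $A_1$ and $B_1$.

Every vector in the range of $B_1$ has an approximation with at most $Jp\le r$ atoms and relative error at most $\sqrt2\delta_0$. A common support of size at most $JK/2$ gives at most $K$ atoms to at least half of the copies. Its squared error is therefore at least $JL/8$. Moreover,

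$$\frac{JK}2\ge\frac{q\,r\,h}{1024\,\beta^2\,256^v\log R},$$

which is at least the right side of (5).

*Reduction in the number of rows.* Put $t=\lceil qrh\rceil$ and $m=\lceil64th\rceil$. The integer $t$ is at least $3r$, at least $JL$, and at least the right side of (5). Condition (4) gives $q\le\mathrm e^{h/C}$ and $h\ge C\log2$, so $m<n$.

Let $\Psi$ have $m$ rows and independent $N(0,1/m)$ entries. On a fixed subspace of dimension $d$, its singular values lie within $\sqrt{d/m}+u$ of 1 with probability at least $1-2\mathrm e^{-mu^2/2}$ [21, Th. II.13].

Apply this with $u=1/4$ to the span of $B_1$ and any $t$ atoms. There are at most $\binom nt\le\mathrm e^{th}$ such spaces, each of dimension at most $2t$. With probability at least $1-2\mathrm e^{-th}>0$,

$$\tfrac12\|b\|\le\|\Psi b\|\le\tfrac32\|b\|\tag{14}$$

holds on all of them. The columns of $A_1$ are independent, so any $m$ columns of $\Psi A_1$ are almost surely independent. Fix a $\Psi$ with both properties.

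Let $A$ be $\Psi A_1$ with normalized columns, and let $B$ be an orthonormal basis of the range of $\Psi B_1$. By (14):

- every $b$ in the range of $B$ satisfies $d_r(b)\le3\sqrt2\delta_0\|b\|\le\delta\|b\|$;
- $\sigma^{-2}\le9(\beta^2+10)p/\delta_0^2\le Cq/\delta^2$;
- $\Psi B_1=BG$ with $\|G\|\le3/2$, so every $s$ in (5) satisfies
$$\gamma_s(B)\ge\tfrac23\cdot\tfrac12\sqrt{JL/8}\ge\|B\|_F/9.$$

These are the required conclusions. □

## VI. Conclusion

For zero-mean Gaussian data and any real dictionary, a common support of size $O(\kappa r\log(\mathrm en/r))$ matches the mean squared error of individual $r$-term approximation. Here $\kappa=\min\{r,\sigma^{-2}\}$. Under the size and conditioning restrictions in Section III, this order is optimal. The common support assumption of [1] thus costs at most a logarithmic factor on well-conditioned dictionaries, and can cost a further factor of $r$ on general ones.

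Several questions remain. For $n=r^a$ with $a$ fixed, our bounds leave a gap, since the lower exponent approaches 2 only as $a$ grows. Theorem 1 is an existence statement, while the pooling method incurs an additive error. We have also not determined which non-Gaussian distributions satisfy Theorem 1.

## Appendix A
## Proof of the Linearity Test

*Proof of Lemma 5:* Expand $\psi=\sum_j\psi_j$ into Hermite components. The hypotheses leave only odd degrees $j\ge3$.

The vector $g''=(g+g')/\sqrt2$ is standard Gaussian and has correlation $2^{-1/2}$ with each of $g$ and $g'$. Thus

$$\mathbb E\langle\psi(g),\psi(g'')\rangle=\sum_j2^{-j/2}\,\mathbb E\|\psi_j\|^2,$$

and the same holds with $g'$ in place of $g$. Also $\mathbb E\langle\psi(g),\psi(g')\rangle=0$. Expanding the square gives

$$\mathbb E\|\Delta\psi\|^2=\sum_j4\big(1-2^{(1-j)/2}\big)\mathbb E\|\psi_j\|^2.$$

For $j\ge3$, each coefficient lies between 2 and 4. □

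## Appendix B
## Preservation of Rank Under Hashing

The proof combines a change of coordinates in the style of Lewis [22] with the collision count used for expander matrices in [23].

*Proof of Lemma 7:* Rescale so that $\lambda=1$. Discard the zero rows, and regard the remaining rows $x_i$ as column vectors.

*Change of coordinates.* Minimize

$$\sum_i\|Gx_i\|-\log|\det G|$$

over invertible $L\times L$ matrices with $\|G\|\le1$. A minimizer exists because the objective tends to infinity as $\det G\to0$. Replacing $G$ by $(G^TG)^{1/2}$, we may take it to be positive definite. Define

$$w_i=\|Gx_i\|,\qquad W=\sum_iw_i,\qquad\Omega=\sum_i\frac{(Gx_i)(Gx_i)^T}{w_i}.$$

Then $\operatorname{tr}\Omega=W$.

For a unit vector $u$, the derivative of the objective along $(I-tuu^T)G$ at $t=0$ is $1-u^T\Omega u$. Small positive $t$ is always feasible, so

$$\Omega\preceq I.\tag{15}$$

If $u$ is an eigenvector of $G$ with eigenvalue below 1, small negative $t$ is feasible too. In that case $u^T\Omega u=1$.

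Let $V_0$ be the span of these eigenvectors. It follows that $\dim V_0\le W$. Since $G$ is the identity on $V_0^\perp$, we also have $\operatorname{dist}(x_i,V_0)\le w_i$. Consequently

$$\rho_1(X)\le2W.\tag{16}$$

*Collisions.* For each $\mathbf u$, order its rows by nonincreasing $w_i$. Call a row *repeated for $y$* if an earlier row with the same $\mathbf u$ has the same value of $\phi_y$. Let $W_y$ be the total weight of the rows repeated for $y$.

By (10), the first $t$ rows at any $\mathbf u$ account for at most $Dt/4$ repetitions over all $y$. Summation by parts gives

$$\frac1D\sum_yW_y\le\frac W4.\tag{17}$$

*Rank after hashing.* Fix $y$ and a subspace $V$, and put $\zeta_i=\operatorname{dist}(Gx_i,GV)\le w_i$. Let $P$ project onto $(GV)^\perp$. By (15),

$$\sum_i\zeta_i\ge\sum_i\frac{\zeta_i^2}{w_i}=\operatorname{tr}(P\Omega)\ge W-\dim V.$$

Each nonzero row $z$ of $\Phi_yX$ is the sum of one unrepeated row and some repeated rows. Since $\|G\|\le1$, we have $\operatorname{dist}(z,V)\ge\operatorname{dist}(Gz,GV)$. The triangle inequality therefore yields

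$$\sum_z\operatorname{dist}(z,V)\ge\sum_i\zeta_i-2W_y\ge W-\dim V-2W_y.$$

Thus $\rho_1(\Phi_yX)\ge W-2W_y$. Averaging over $y$ and using (16) and (17),

$$\frac1D\sum_y\rho_1(\Phi_yX)\ge\frac W2\ge\frac14\rho_1(X).\qquad\square$$
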